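\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\HC}{\mathrm{HC}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{The Impossibility Region of the Higher Criticism\\ under Arbitrary Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that many P-values are combined by the Higher Criticism (HC) in order
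to detect a few weak effects. For independent P-values, Donoho and Kipnis
identified a region of the rare/weak parameter space on which this test is
asymptotically powerless. We remove the independence assumption. When the
P-values come from $z$, $\chi^2$, $t$ or $F$ statistics of Gaussian data with an
arbitrary correlation matrix, HC is powerless on the same region at every
non-negative critical value. The same holds for mixtures of centered Gaussian
laws with regular marginal tails. The non-null P-values need not have densities
and may depend on the noise in any way. We bound the difference between power
and size by an explicit negative power of the number of tests, and in the
original independent model we find the exact exponent. The results extend to
the Berk--Jones and Simes tests, and they fail for general exchangeable noise.
\end{abstract}

\section{Background}

The Higher Criticism (HC) of \citet{DJ04} tests a global null hypothesis against
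effects that are both rare and weak. Its performance is usually summarized in a
phase diagram with a rarity parameter $\beta$ and a strength parameter $r$.
The classical way to show that HC fails in some part of this diagram is to show
that every test fails there. \citet{DK21} proposed a direct argument, based on
coupling the null and the alternative. It gives a curve $\rho(\beta)$ below which
HC is powerless, whether or not a better test exists. Their P-values are
independent. So are those of \citet{DJa18}, who show in many models that HC has
no power on the detection boundary itself, of \citet{PS20}, who make higher-order
power comparisons, and of \citet{AY19}, who study heavy-tailed noise.

A direct argument is especially needed when the noise is correlated.
\citet{HJ10} showed that a test which exploits the correlation can detect signals
well below $\rho(\beta)$. Lower bounds that apply to all tests, such as theirs
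or those of \citet{ACP11}, therefore cannot describe HC for a general correlation
matrix. The results on HC itself that we know of restrict the dependence.
\citet{HJ08} treat one family of strongly dependent stationary sequences, and
note in their Remark~3.4 that below a suitable boundary HC does not exceed a
conservative critical value. \citet{Qiu25} obtains the null limit law under
conditions that make the dependence negligible. In a recent study of global
testing under an arbitrary correlation matrix, \citet{JKW26} leave HC out because
it is hard to analyze in that generality.

In this paper we show that no correlation matrix allows HC, used with a
non-negative critical value, to detect below $\rho(\beta)$. This is so even if the
statistician knows the matrix and calibrates the test exactly.

The coupling of \citet{DK21} shows that the effects move HC only slightly.
A slight move can still be detected if the null law of HC is concentrated enough,
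and Section~\ref{sec:limits} gives exchangeable P-values for which this happens.
Under independence, such concentration is excluded by the limit law of
\citet{Ei79} and \citet{Ja79}. Under arbitrary correlation there is no limit law
to appeal to. We show instead that the lowest $k$ or so P-values of a Gaussian
vector cannot reveal a rescaling of the noise by a factor
$1+o(1/(\sqrt k\log n))$, and that below $\rho(\beta)$ the effects do less than
such a rescaling would.

\section{Problem Formulation and Statement of the Main Results}

\subsection{Rare/Weak Features in Correlated Noise}\label{sec:model}

Fix an integer $m\ge1$. Let $\psi(y)=|y|$ be the Euclidean norm on $\R^m$
(two-sided tests), or let $m=1$ and $\psi(y)=y$ (one-sided tests). In the absence
of effects, the $n$ test statistics are
\[
T_i=\sigma_i\,\psi(Y_i),\qquad i\in[n]\equiv\{1,\ldots,n\}.
\]
The scales $\sigma_i\in(0,\infty)$ are measurable with respect to some
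$\sigma$-field $\Scal$. Given $\Scal$, the vectors $Y_1,\ldots,Y_n$ are jointly
Gaussian and each has law $\Ncal(0,\Id_m)$. \emph{Nothing is assumed about the
covariances between different $Y_i$.} They may be singular, random, and different
for each $n$. With $\bar F_i(x)\equiv\Pr(T_i>x)$, the global null is
\begin{equation}\label{eq:H0}
H_0~:~\pi_i=\bar F_i(T_i),\qquad i\in[n],
\end{equation}
so that each $\pi_i$ is uniform on $(0,1)$. Let $\gamma_0\in(0,1)$ be the tuning
parameter of HC. We require of the marginal laws that, for a fixed $c_0\in(0,1]$,
\begin{equation}\label{eq:marg}
\bar F_i(e^ux)\le e^{-c_0u}\bar F_i(x)\qquad
\text{whenever } u\ge0 \text{ and } \bar F_i(x)\le\gamma_0 .
\end{equation}
By Lemma~\ref{lem:marg}, the following models qualify for every $\gamma_0<1$ if
the tests are two-sided, and for every $\gamma_0<1/2$ if they are one-sided.
\begin{itemize}
\item[(i)] $z$-tests on a Gaussian vector with any correlation matrix $\Sigma$.
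The case $\Sigma=\Id$ gives independent uniform P-values.
\item[(ii)] $\chi^2$, $t$ and $F$ tests on arbitrarily correlated Gaussian
features. Here $\Scal$ is generated by the variance estimates, and their degrees
of freedom may vary with $n$.
\item[(iii)] Tests on the coordinates of $VZ$, where $V$ is any matrix with
non-zero rows and $Z$ has independent Laplace or logistic entries. Both laws are
Gaussian scale mixtures \citep{AM74}, and $\Scal$ is generated by the mixing
variables.
\end{itemize}

Under the alternative, the effects occupy a set $I\subset[n]$ that is
deterministic or, more generally, independent of $T=(T_1,\ldots,T_n)$:
\begin{equation}\label{eq:H1}
H_1^{(n)}~:~\pi_i=\bar F_i(T_i)\ \text{ for } i\notin I,\qquad
\E|I|\le n^{1-\beta+o(1)},
\end{equation}
where $\beta\in(0,1)$. The P-values $\pi_i$, $i\in I$, may depend on $T$ and on one
another in any way. We assume only that, for each fixed $q\in(0,1]$,
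\begin{equation}\label{eq:tail}
\sum_{i=1}^n\Pr\left(i\in I,\ \pi_i\le n^{-q}\right)\le n^{1-\beta-\alpha(q,r)+o(1)} .
\end{equation}
As in \citet{DK21}, $\alpha$ is continuous, non-decreasing in $q$, non-increasing
in $r$, and $0\le\alpha(q,r)\le q$.

We speak of a \emph{mixture alternative} if the indices enter $I$ independently
with probability $\epsilon_n=n^{-\beta}$, and the P-values in $I$ are drawn from
laws $G_{n,i}$ independently of everything else. Then \eqref{eq:tail} holds if
$\max_iG_{n,i}([0,n^{-q}])\le n^{-\alpha(q,r)+o(1)}$. The model of \citet{DK21} is
the mixture alternative with $\Sigma=\Id$.\footnote{Their display (2) is printed
as a lower bound on this tail, and their proof uses it as an equality, in their
(18). An impossibility result needs the upper bound.} They also assume that the
$G_{n,i}$ have continuous, uniformly bounded densities, which we do not.

\subsection{Higher Criticism}

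Write $\pi_{(1)}\le\cdots\le\pi_{(n)}$ for the ordered P-values, and set
\[
\HC_n^\star\equiv\max_{1\le i\le\gamma_0n}\HC_{n,i},\qquad
\HC_{n,i}\equiv\sqrt n\,\frac{i/n-\pi_{(i)}}{\sqrt{\pi_{(i)}(1-\pi_{(i)})}} .
\]
Each $\HC_{n,i}$ is a strictly decreasing function of $\pi_{(i)}$. The test with
critical value $h$ rejects when $\HC_n^\star>h$. Taking $h\ge0$ means that it
rejects only if, at some level, there are more small P-values than expected.

\subsection{Impossibility of Detection}

We measure what HC can achieve by
\[
\Adv_n\equiv\sup_{h\ge0}\left|\Pr\nolimits_{H_1^{(n)}}(\HC_n^\star>h)
-\Pr\nolimits_{H_0}(\HC_n^\star>h)\right| .
\]
At every $h\ge0$, the sum of the two error probabilities is within $\Adv_n$ of one.
Define
\[
\theta(\beta,r)\equiv\sup_{q\in(0,1]}\left(\frac{1+q}2-\alpha(q,r)-\beta\right),
\qquad \rho(\beta)\equiv\sup\{r>0:\theta(\beta,r)<0\}.
\]
This is the curve of \citet{DK21}. If $r<\rho(\beta)$, then
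$\theta=\theta(\beta,r)<0$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H0}--\eqref{eq:tail} and $r<\rho(\beta)$. Then, uniformly over
the correlation structure of the noise,
\[
\Adv_n\le n^{\theta/2+o(1)}\to0 .
\]
For a mixture alternative, $\Adv_n\le n^{\theta+o(1)}$. If
$\Pr_{H_0}(\HC_n^\star>0)\to1$, as is the case for independent P-values, then the
sum of the error probabilities tends to one along every sequence of real critical
values.
\end{theorem}

The last statement contains Theorem~2.1 of \citet{DK21}. Neither exponent can be
improved in general.

\begin{theorem}\label{thm:sharp}
Let the null P-values be independent, and let $r<\rho(\beta)$.
\begin{itemize}
\item[(a)] Consider a mixture alternative in which all $G_{n,i}$ have the same
distribution function $G_n$, with $G_n(t)\ge t$ on $[0,1]$. Suppose that
$G_n(n^{-q})=n^{-\alpha(q,r)+o(1)}$ and $\alpha(q,r)<q$ for all $q\in(0,1]$. Then
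$\Adv_n=n^{\theta+o(1)}$.
\item[(b)] Suppose that the supremum defining $\theta$ is attained at some
$q\in(0,1)$ with $0<\theta+1-q<2(1-\beta)$. Then some alternative obeying
\eqref{eq:H1} and \eqref{eq:tail} has $\Adv_n=n^{\theta/2+o(1)}$.
\end{itemize}
\end{theorem}

We make no claim about the case $r=\rho(\beta)$.

\section{Stylized Applications}

\subsection{Sparse normal means with any correlation matrix}

We observe $\mu+Y$ with $Y\sim\Ncal(0,\Sigma)$, where $\Sigma$ is a correlation
matrix, and test $\mu=0$ using the coordinatewise $z$-tests. For effects of size
at most $\sqrt{2r\log n}$, the Gaussian tail bound gives \eqref{eq:tail} with
$\alpha(q,r)=(\sqrt q-\sqrt r)_+^2$. Hence
\[
\theta=\begin{cases} r+\frac12-\beta, & r\le\frac14,\\
1-\beta-(1-\sqrt r)_+^2, & r>\frac14,\end{cases}
\qquad
\rho(\beta)=\begin{cases}\beta-\frac12, & \frac12<\beta\le\frac34,\\
(1-\sqrt{1-\beta})^2, & \frac34<\beta<1.\end{cases}
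\]
For this $\alpha$, Theorem~\ref{thm:sharp}(a) applies to the independent normal
mixture whenever $0<r<\rho(\beta)$. The condition of part (b) holds, with $q=4r$,
when $\beta\le3/4$ and $\rho(\beta)/3<r<\rho(\beta)$.

\begin{corollary}\label{cor:normal}
Let $\beta\in(1/2,1)$.
\begin{itemize}
\item[(a)] If $r<\rho(\beta)$, then $\Adv_n\le n^{\theta/2+o(1)}$ uniformly over all
$\Sigma$ and all $\mu$ with at most $n^{1-\beta}$ non-zero entries and
$\|\mu\|_\infty\le\sqrt{2r\log n}$.
\item[(b)] Let $r>\rho(\beta)$, let $\|\Sigma\|_{\rm op}=n^{o(1)}$, and let $\mu$ have
$\lfloor n^{1-\beta}\rfloor$ entries equal to $\sqrt{2r\log n}$ and the rest zero.
Then both error probabilities tend to zero at
$h=\|\Sigma\|_{\rm op}^{1/2}\log^3n$.
\end{itemize}
\end{corollary}

Part (b) is a routine variant of the power calculations in \citet{DJ04} and
\citet{HJ10}. We include it to show that $\rho$ is the exact phase transition of
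HC whenever $\|\Sigma\|_{\rm op}=n^{o(1)}$. Under stronger dependence HC can do
worse \citep{HJ08}, but by (a) it cannot do better.

\subsubsection*{Proof of Corollary~\ref{cor:normal}}
Part (a) is Theorem~\ref{thm:main} with $I$ the support of $\mu$. For (b), put
$\Lambda=\|\Sigma\|_{\rm op}$ and $N(t)=\#\{i:\pi_i\le t\}$. Every Hadamard power of
$\Sigma$ has operator norm at most $\Lambda$, so Hermite expansion gives
$\Var\sum_ig_i(Y_i)\le\Lambda\sum_i\Var g_i(Y_i)$ for bounded $g_i$.

Let $L=\lceil\log_2n\rceil$ and $\tau\in\{1,2^{-1},\ldots,2^{-L}\}$. Under $H_0$, the
counts in the dyadic subintervals of $(0,\tau]$ of a given length have variances
summing to at most $\Lambda n\tau$. Round $t\le\tau$ up to a multiple of $2^{-L}$,
and split $(0,t]$ into dyadic intervals of distinct lengths. This gives
\[
\E\sup_{t\le\tau}(N(t)-nt)_+\le1+(L+1)\sqrt{\Lambda n\tau}.
\]
Also $\pi_{(1)}\ge1/(n\log n)$ with probability tending to one. Summing over
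$\tau$, we get $(\HC_n^\star)_+=O_p(\sqrt\Lambda\log^2n)$.

Under the alternative $\theta>0$. So there are $q\in(0,1)$ and $\delta>0$ such that,
at $t=n^{-q}$, the excess $e_n=\E N(t)-nt$ equals $n^{\delta+o(1)}\sqrt{nt}$. Since
$\Var N(t)\le\Lambda(nt+e_n)=o(e_n^2)$ and $\E N(t)=o(n)$, the term $i=N(t)$ gives
$\HC_n^\star\ge n^{\delta/2}$ with probability tending to one. \qed

\medskip
For example, let $\Sigma_{ij}=a^{|i-j|}$ with $0<|a|<1$, and place the effects at
random. The innovated HC has full power as soon as
$r>\rho(\beta)(1-a^2)/(1+a^2)$ \citep[Theorem~4.2]{HJ10}. Between that curve and
$\rho(\beta)$ the signal is detectable, while the power of HC is asymptotically
equal to its size.

\subsection{Two restrictions that cannot be dropped}\label{sec:limits}

\paragraph{Exchangeable noise.}
Theorem~\ref{thm:main} is false for general exchangeable uniform P-values. Let
$M=\lceil\sqrt n\log n\rceil$, $L=\lceil\sqrt n\log^2n\rceil$ and
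$a=\lfloor\gamma_0n/2\rfloor$. Let $U$ and $S$ be uniform on $(0,1)$ and $(0,L)$,
respectively. Take the following $n$ points:
\begin{itemize}
\item $i-U$, for $i\in[n]\setminus\{a+1,\ldots,a+L\}$;
\item $M$ copies of $a+S$;
\item $a+((S+j)\bmod L)$, for $j=M,\ldots,L-1$.
\end{itemize}
Each point of the last two kinds is uniform on $(a,a+L)$. Dividing by $n$ and
permuting at random thus yields exchangeable uniform P-values.

Put $v(x)=\sqrt{x(1-x/n)}$ and $h=M/v(a)\asymp\log n$. With probability tending to
one, $S\le L-M$. On this event $i-n\pi_{(i)}$ lies in $(M-1,M]$ at the last copy
of $a+S$, and it is at most $1$ at all points other than these copies. Those other
points contribute $O_p(1)$ to HC, and $v(a+S)\ge v(a)$. Hence
$\Pr_{H_0}(\HC_n^\star>h)\to0$.

Now take the mixture alternative in which $G_{n,i}$ is the law of the P-value of
a $\Ncal(\sqrt{2r\log n},1)$ variable. The number of P-values not exceeding
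$(a+S)/n$ grows by $n^{1-\beta}(1-\gamma_0/2+o_p(1))$, whereas
$h\,v(a+S)-M=O(ML/n)=O(\log^3n)$. So HC has full power for every $\beta\in(0,1)$
and every $r>0$.

\paragraph{Negative critical values.}
Let all entries of $\Sigma$ equal one, use one-sided $z$-tests, and take
$h=-n^{1/2-r/4}$ with $0<r<1$. Under $H_0$ all the P-values coincide, and
$\Pr_{H_0}(\HC_n^\star>h)\to\gamma_0$. A single effect of size $\sqrt{2r\log n}$
gives $\pi_{(1)}=n^{-r+o_p(1)}$, so $\HC_{n,1}\ge-n^{(1-r)/2+o_p(1)}$ and the power
tends to one. Some lower bound on $h$ is therefore needed under arbitrary
correlation.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Coupling}

Following \citet{DK21}, we realize both hypotheses on one probability space. Let
$Q_i^{(0)}=\bar F_i(T_i)$, and let $Q_i^{(1)}$ be the P-values under $H_1^{(n)}$, so
that $Q_i^{(0)}=Q_i^{(1)}$ for $i\notin I$. The alternative enters our bounds
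through
\[
\Delta_n\equiv\sup_{1/n\le t\le1}\ \frac1{\sqrt{nt}}\sum_{i=1}^n
\Pr\left(i\in I,\ \min\{Q_i^{(0)},Q_i^{(1)}\}\le t\right).
\]
For $\kappa\ge1$, call a sequence $t_1,\ldots,t_n$ a \emph{$\kappa$-regular boundary} if
\[
0\le t_i\le\min\{i/n,\gamma_0\}\qquad\text{and}\qquad
t_j\ge(j/i)^\kappa\,t_i\quad\text{for } j\le i .
\]
The associated test is $\varphi(\pi)=\one\{\pi_{(i)}<t_i\text{ for some }i\}$.
Below, $C$ denotes constants that depend only on $m$ and $c_0$.

\begin{theorem}\label{thm:finite}
Assume \eqref{eq:marg} and $n\ge\max\{3,1/\gamma_0\}$. For every $\kappa$-regular
boundary,
\[
\Pr\left(\varphi(Q^{(0)})\ne\varphi(Q^{(1)})\right)\le C\sqrt{\kappa\Delta_n}\,\log^{3/2}n .
\]
For a mixture alternative, the same probability is at most $C\kappa\Delta_n\log^2n$.
\end{theorem}

To deduce Theorem~\ref{thm:main}, we first check that the HC test has a
$2$-regular boundary for every $h\ge0$. For $i\le\gamma_0n$, let $t_i\in(0,i/n]$ be
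the value of $\pi_{(i)}$ at which $\HC_{n,i}=h$. Let $t_i=0$ for larger $i$. Then
$\varphi=\one\{\HC_n^\star>h\}$. Take $i\le\gamma_0n$, $x=i/n$ and $t=t_i$. On $(0,1]$,
the derivative of
\[
s\mapsto\frac{sx-s^2t}{\sqrt{s^2t(1-s^2t)}}=\frac{x-st}{\sqrt{t(1-s^2t)}}
\]
has the sign of $sx-1<0$. Its value at $s=j/i$ is therefore at least $h/\sqrt n$,
which says that $t_j\ge(j/i)^2t_i$.

Next, $\Delta_n\le n^{\theta+o(1)}$. Indeed, $\alpha(q,r)\le q$ gives
$\theta\ge1/2-\beta$. Since $I$ is independent of $T$, the $Q_i^{(0)}$ contribute at
most $\E|I|/\sqrt n\le n^{\theta+o(1)}$. For the $Q_i^{(1)}$, fix an integer $l$,
write $t=n^{-q}$, and round $q$ down to a multiple $q'$ of $1/l$. Apply
\eqref{eq:tail} at $q'$, or \eqref{eq:H1} if $q'=0$. The contribution is at most
$n^{\theta+1/(2l)+o(1)}$ uniformly in $t$, and $l$ is arbitrary.

Theorem~\ref{thm:finite} now gives both bounds on $\Adv_n$. If
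$\Pr_{H_0}(\HC_n^\star>0)\to1$, the same limit holds under $H_1^{(n)}$, so both
rejection probabilities tend to one uniformly in $h<0$. For independent P-values
this condition holds because $\HC_n^\star/\sqrt{2\log\log n}\to1$ in probability
\citep{DJ04}. This proves Theorem~\ref{thm:main}.

\paragraph{Other tests.}
The two bounds of Theorem~\ref{thm:main} also hold for the Simes test, whose
boundary $t_i=ai/n$ is $1$-regular for $a\le\gamma_0$. They hold for the one-sided
Berk--Jones test over $i\le\gamma_0n$ as well. Its boundary is $t_i=t(i/n)$, where
$t(x)<x$ solves $x\log\frac xt+(1-x)\log\frac{1-x}{1-t}=h/n$ and $h>0$. With
$y=\frac{x(1-t)}{t(1-x)}$, implicit differentiation gives
\[
\frac{d\log t}{d\log x}=\frac{\log y}{1-1/y}\le1+\log y .
\]
So replacing $t_i$ by $\max\{t_i,n^{-3}\}$ for $i\le\gamma_0n$ gives a boundary
that is $O(\log n)$-regular, uniformly in $h$. The replacement matters only if
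some P-value is below $n^{-3}$, which has probability at most $n^{-2}+\Delta_n$
under either hypothesis.

\subsection{Preliminaries}

We begin with the examples of Section~\ref{sec:model}.

\begin{lemma}\label{lem:marg}
Let $\gamma=\gamma_0$ for two-sided tests and $\gamma=2\gamma_0$ for one-sided tests.
If $\gamma<1$, then models (i)--(iii) satisfy \eqref{eq:marg}, with $c_0$ depending
only on $\gamma$.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:marg}}
By symmetry, it suffices to prove the inequality for $S(x)=\Pr(|T_i|>x)$ at points
$x>0$ with $S(x)\le\gamma$. In (i) and (iii), $S$ is log-concave on $[0,\infty)$ and
$S(0)=1$. Hence $S(e^ux)\le S(x)^{e^u}\le\gamma^uS(x)$.

In (ii), $\log|T_i|$ is, up to an additive constant, either $\log\chi_m$ or a
difference $\log\chi_m-\log\chi_\nu$ of independent variables. Each term has a
log-concave density and variance at most $\pi^2/8$. So $w\mapsto\log S(e^w)$ is
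concave. By Chebyshev's inequality, it falls from $\log\frac{1+\gamma}2$ to
$\log\gamma$ over an interval whose length is bounded in terms of $\gamma$. To the
right of that interval its slope is thus at most $-c_0(\gamma)$. \qed

\medskip
The next lemma takes the place of a limit law. It is an anti-concentration bound,
related to those of \citet{CCK15} for the maximum of a Gaussian vector and of
\citet{Ko21} for its $k$th largest coordinate. Kozbur's bound is linear in $k$.
We need the order $\sqrt k$, and we need it for events that involve many order
statistics at once. The proof uses a standard device of the Malliavin calculus,
integration by parts along a suitable vector field. We write $x\vee b$ for the
coordinatewise maximum.

\begin{lemma}\label{lem:scale}
Let $Y_1,\ldots,Y_n$ be jointly Gaussian, each with law $\Ncal(0,\Id_m)$, and let
$X_i=\psi(Y_i)$. Let $b\in[0,B]^n$ and $K=\sum_i\Pr(X_i>b_i)$. If
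$f:\R^n\to[0,1]$ is Borel and $f(x)=f(x\vee b)$ for all $x$, then for $u\ge0$,
\[
\left|\E f(e^uX)-\E f(X)\right|\le22\,u\,(1+B)^2\sqrt{m\max\{K,1\}} .
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:scale}}

\emph{Step 1: reductions.}
The hazard rate of $X_i$ at $x$ is at most $1+x_+$. For the normal law this is the
usual bound on Mills' ratio. For $\chi_m$ and $x>0$, the reciprocal of the hazard
rate is $\int_x^\infty(y/x)^{m-1}e^{(x^2-y^2)/2}dy$, which is at least its value for
$m=1$. Therefore
\begin{equation}\label{eq:hazard}
\Pr(X_i>b_i-y)\le e^{(1+B)y}\Pr(X_i>b_i),\qquad y\ge0 .
\end{equation}
We can write $f(x)=g(\chi(x_1-b_1),\ldots,\chi(x_n-b_n))$, with $g$ Borel and
$\chi(y)=e^{-1/y}\one\{y>0\}$. Approximate $g$ by smooth, compactly supported,
$[0,1]$-valued functions, in $L^1$ of the sum of the two laws involved. We may thus
assume that $f$ is smooth with bounded gradient, and that $\partial_if(x)=0$ when
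$x_i\le b_i$. For such $f$ we shall prove
\begin{equation}\label{eq:deriv}
\left|\frac d{ds}\E f(e^sX)\Big|_{s=0}\right|\le13(1+B)^2\sqrt{mK}.
\end{equation}
This suffices. The lemma is trivial if $u>(1+B)^{-2}$. Otherwise, for $s\in[0,u]$,
apply \eqref{eq:deriv} to $f(e^s\,\cdot)$ with thresholds $e^{-s}b$. By
\eqref{eq:hazard}, this multiplies $K$ by at most $e$. Integrate over $s$, and note
that $13\sqrt e<22$.

\smallskip
\emph{Step 2: the vector field.}
Write $Y_i=V_iZ$, where $Z$ is standard normal in some $\R^d$ and
$V_iV_i^\top=\Id_m$. Then $\Pi_i=V_i^\top V_i$ is an orthogonal projection of rank
$m$. Regard $X_i$ as a function of $z\in\R^d$. Its gradient $e_i=e_i(z)$ is, almost
everywhere, a unit vector in the range of $\Pi_i$.

Put $\lambda=2(1+B)$, fix $L>0$, and define the weights
\[
a_i(z)=\min\left\{L,\ \sinh^{-2}\!\left(\lambda(b_i-X_i(z))_+/2\right)\right\}.
\]
They are positive and Lipschitz, and $a_i=L$ where $X_i\ge b_i$. From
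$\cosh^2=1+\sinh^2$ we get, almost everywhere,
\begin{equation}\label{eq:weights}
\nabla a_i=g_ie_i\ \text{ with }\ g_i^2\le\lambda^2a_i^2(1+a_i),\qquad
\frac{a_i}{1+a_i}\le4e^{-\lambda(b_i-X_i)_+}.
\end{equation}
Define the following functions of $z$:
\[
A=\sum_ia_i\Pi_i,\qquad R=(\Id+A)^{-1},\qquad \Gamma=\Id-R=RA,\qquad
w=\Gamma z,\qquad v=Rz .
\]
Thus $z=w+v$. The matrices $A$, $R$ and $\Gamma$ commute, and $R$ and $\Gamma$ lie
between $0$ and $\Id$. So $\Gamma^2\preceq\Gamma$ and $RAR\preceq\Gamma$, that is,
\begin{equation}\label{eq:energy}
|w|^2\le z\cdot w,\qquad \sum_ia_i|\Pi_iv|^2=v^\top Av\le z\cdot w\le|z|^2 .
\end{equation}
Also $R\preceq(\Id+a_i\Pi_i)^{-1}$, and hence
\begin{equation}\label{eq:lever}
\Pi_iR\,\Pi_i\preceq\frac{\Pi_i}{1+a_i}.
\end{equation}
It follows that $\tr\Gamma=\sum_ia_i\tr(R\Pi_i)\le m\sum_ia_i/(1+a_i)$. By
\eqref{eq:hazard},
\[
\E e^{-\lambda(b_i-X_i)_+}=\int_0^\infty\lambda e^{-\lambda y}\Pr(X_i>b_i-y)\,dy
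\le2\Pr(X_i>b_i).
\]
Together with \eqref{eq:weights}, this gives
\begin{equation}\label{eq:trace}
D\equiv\E\tr\Gamma\le8mK .
\end{equation}

\smallskip
\emph{Step 3: its Jacobian.}
Since $dR=-R(dA)R$, the Jacobian of $w$ is
$\nabla w=\Gamma+\sum_ig_i\,R\Pi_iv\,e_i^\top$. Therefore
\[
R^{-1/2}(\nabla w)R^{1/2}=\Gamma+P_1P_2^\top,
\]
where the $i$th columns of $P_1$ and $P_2$ are $g_ia_i^{-1/2}R^{1/2}\Pi_iv$ and
$a_i^{1/2}R^{1/2}e_i$, respectively. By \eqref{eq:weights}, \eqref{eq:lever} and
\eqref{eq:energy}, the Frobenius norm of $P_1$ obeys
\[
\|P_1\|_F^2\le\lambda^2\sum_ia_i|\Pi_iv|^2\le\lambda^2\,z\cdot w .
\]
Since $e_ie_i^\top\preceq\Pi_i$, we have
$P_2P_2^\top\preceq R^{1/2}AR^{1/2}=\Gamma$. Thus $\|P_2\|_{\rm op}\le1$ and
$\|P_2\|_F^2\le\tr\Gamma$. Traces are invariant under similarity, so
\begin{align}
\tr\nabla w&\le\tr\Gamma+\lambda\sqrt{(z\cdot w)\tr\Gamma},\label{eq:tr1}\\
\tr\left((\nabla w)^2\right)&\le\|\Gamma+P_1P_2^\top\|_F^2
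\le\left(\sqrt{\tr\Gamma}+\lambda\sqrt{z\cdot w}\right)^2.\label{eq:tr2}
\end{align}

\smallskip
\emph{Step 4: integration by parts.}
The field $w$ is locally Lipschitz, and $w$ and $\nabla w$ grow at most linearly.
Its Gaussian divergence $\delta=z\cdot w-\tr\nabla w$ therefore satisfies
\begin{equation}\label{eq:ibp}
\E[w\cdot\nabla F]=\E[F\delta],\qquad
\E\delta^2=\E|w|^2+\E\tr\left((\nabla w)^2\right),
\end{equation}
for every bounded Lipschitz $F$ \citep[Section~1.3]{Nu06}. Let $W=\E[Z\cdot w]$.
Taking $F=1$ and using \eqref{eq:tr1} and the Cauchy--Schwarz inequality, we get
$W\le D+\lambda\sqrt{WD}$. Hence $\sqrt W\le(1+\lambda)\sqrt D$. Now
\eqref{eq:energy}, \eqref{eq:tr2} and $\lambda\ge2$ give
\[
\E\delta^2\le W+(\sqrt D+\lambda\sqrt W)^2
\le\left((1+\lambda)^2+(1+\lambda+\lambda^2)^2\right)D\le(1+\lambda)^4D .
\]
By \eqref{eq:trace}, this bound is uniform in $L$.

Take $F(z)=f(X(z))-1/2$. As $\psi$ is positively homogeneous, the derivative in
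\eqref{eq:deriv} equals $\E[Z\cdot\nabla F]=\E[F\delta]+\E[v\cdot\nabla F]$. The first
term is at most
\[
\tfrac12(1+\lambda)^2\sqrt{8mK}\le13(1+B)^2\sqrt{mK}
\]
in absolute value. In the second, $v\cdot\nabla F=\sum_i\partial_if(X)\,e_i\cdot v$
involves only indices with $X_i>b_i$. For these $a_i=L$, so
$|e_i\cdot v|\le|\Pi_iv|\le|z|/\sqrt L$ by \eqref{eq:energy}. Letting $L\to\infty$
proves \eqref{eq:deriv}. \qed

\medskip
From now on, fix a $\kappa$-regular boundary. For $u\in\R$, let
$Q_i(u)=\bar F_i(e^uT_i)$ be the P-values of the rescaled noise, so that
$Q(0)=Q^{(0)}$. For an interval $J$, define the event
\[
E_J(u)\equiv\left\{Q_{(j)}(u)<t_j\text{ for some }j\in J\cap[n]\right\}.
\]
By \eqref{eq:marg}, $E_J(u)$ increases with $u$. Let
$\Kcal=\{1,2,4,\ldots\}\cap[n]$ and $\tau_k=\min\{2k/n,\gamma_0\}$. Note that
$t_j\le\tau_k$ for $j<2k$.

\begin{lemma}\label{lem:cross}
For $k\in\Kcal$, $J\subset[1,2k)$ and $u\ge0$,
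\[
\Pr\left(E_J(u)\setminus E_J(-u)\right)\le Cu\sqrt k\,\log n .
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:cross}}
Condition \eqref{eq:marg} forces $\bar F_i(0)>\gamma_0$, so there is $y_i>0$ with
$\bar F_i(y_i)=\tau_k$. Work conditionally on $\Scal$, with $X_i=\psi(Y_i)$. Let
$B=\sqrt m+\sqrt{2\log n}$, so that $\Pr(X_i>B\mid\Scal)\le1/n$, and let
$b_i=\min\{y_i/\sigma_i,B\}$. The indicator of $E_J(u)$ is $f(e^uX)$, where
\[
f(x)=\one\left\{\#\{i:\bar F_i(\sigma_ix_i)<t_j\}\ge j\text{ for some }j\in J\cap[n]\right\}.
\]
A coordinate with $x_i\le b_i$ is never counted. So $f$ and $f(e^{-u}\,\cdot)$ both
satisfy the hypothesis of Lemma~\ref{lem:scale}, and
\[
\Pr(E_J(u)\mid\Scal)-\Pr(E_J(-u)\mid\Scal)\le44\,u\,(1+B)^2\sqrt{m\max\{K,1\}} .
\]
Here $\max\{K,1\}\le1+\sum_i\Pr(T_i>y_i\mid\Scal)$, and the right side has mean
$1+n\tau_k\le3k$. Take expectations and apply Jensen's inequality. \qed

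\medskip
It remains to compare the effects with a rescaling. For $k\in\Kcal$, let
\begin{align*}
D_k^+&=\#\{i\in I:Q_i^{(1)}\le\tau_k\},\\
D_k^-&=\#\{i\in I:Q_i^{(0)}\le\tau_k\text{ and }Q_i^{(0)}\text{ has rank at most }2k\},
\end{align*}
where ties in rank are broken by index. For $\eta\in[0,1/2]$, put
$u=2\kappa\eta/c_0$ and
\[
\Bcal_k(\eta)\equiv\left(E_{[1,2k)}(u)\setminus E_{[1,2k)}(-u)\right)\cup
\left(E_{[k,2k)}(u)\setminus E_{[k,2k)}(-u)\right).
\]
This event depends on $T$ alone.

\begin{lemma}\label{lem:compare}
If $\varphi(Q^{(0)})\ne\varphi(Q^{(1)})$, then there is $k\in\Kcal$ such that
$\Bcal_k(\eta)$ occurs for every $\eta\in[0,1/2]$ with $\max\{D_k^+,D_k^-\}\le\eta k$.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:compare}}
Since $1-\eta\ge e^{-2\eta}$, regularity gives
\begin{equation}\label{eq:shift}
t_j\ge e^{-c_0u}t_i\qquad\text{whenever } i\ge k \text{ and } i-\eta k\le j\le i .
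\end{equation}
Any such integer $j$ is at least $1$.

Suppose first that $\varphi(Q^{(1)})=1$ and $\varphi(Q^{(0)})=0$. Choose $i$ with
$Q^{(1)}_{(i)}<t_i$, and $k\in\Kcal$ with $k\le i<2k$. Of the $i$ smallest
coordinates of $Q^{(1)}$, at least $j=i-D_k^+$ lie outside $I$. Hence
$Q^{(0)}_{(j)}<t_i\le\gamma_0$. By \eqref{eq:marg} and \eqref{eq:shift},
$Q_{(j)}(u)<e^{-c_0u}t_i\le t_j$. So $E_{[1,2k)}(u)$ occurs, while
$E_{[1,2k)}(-u)\subset E_{[1,2k)}(0)$ does not.

Suppose next that $\varphi(Q^{(0)})=1$ and $\varphi(Q^{(1)})=0$. Choose $k$ such that
$E_{[k,2k)}(0)$ occurs. Then so does $E_{[k,2k)}(u)$. Assume that $E_{[k,2k)}(-u)$
occurs too, say $Q_{(i)}(-u)<t_i$ with $k\le i<2k$. By \eqref{eq:marg} and
\eqref{eq:shift}, $Q^{(0)}_{(i)}<e^{-c_0u}t_i\le t_j$ for $j=i-D_k^-$. At least $j$ of
the $i$ smallest coordinates of $Q^{(0)}$ lie outside $I$. Hence
$Q^{(1)}_{(j)}<t_j$, which contradicts $\varphi(Q^{(1)})=0$. \qed

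\subsection{Proof of Theorem~\ref{thm:finite}}

By Lemma~\ref{lem:cross} and the definition of $\Delta_n$,
\[
\Pr(\Bcal_k(\eta))\le\ell\eta\sqrt k,\qquad \E D_k^\pm\le\Delta_n\sqrt{2k},
\]
where $\ell=C\kappa\log n\ge1$. For the first claim we may assume
$0<\ell\Delta_n\le1/4$, since it is trivial otherwise. Take
$\eta_k=\sqrt{\Delta_n/(\ell k)}\le1/2$. Lemma~\ref{lem:compare} and Markov's
inequality give
\begin{align*}
\Pr\left(\varphi(Q^{(0)})\ne\varphi(Q^{(1)})\right)
&\le\sum_{k\in\Kcal}\left(\frac{2\Delta_n\sqrt{2k}}{\eta_kk}+\ell\eta_k\sqrt k\right)
\le4\,|\Kcal|\sqrt{\ell\Delta_n}.
\end{align*}
Since $|\Kcal|\le1+\log_2n$, the first claim follows.

For a mixture alternative, $D_k^+$ is independent of $T$. Let
$\tilde D_k\ge D_k^-$ be the number of $i\in I$ for which $Q_i^{(0)}$ has rank at most
$2k$. Given $T$, it is binomial with parameters $\min\{2k,n\}$ and $\epsilon_n$, so it
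too is independent of $T$. Taking $t=1$ in the definition of $\Delta_n$ gives
$\Delta_n\ge\epsilon_n\sqrt n$, whence $\E\tilde D_k\le\Delta_n\sqrt{2k}$.

By Lemma~\ref{lem:compare}, the two decisions can differ only if, for some $k$ and
some $D\in\{D_k^+,\tilde D_k\}$, either $D>k/2$, or $D\le k/2$ and $\Bcal_k(D/k)$
occurs. Conditioning on $D$ bounds the probability of this event by
\[
\frac{2\,\E D}k+\frac{\ell\,\E D}{\sqrt k}\le\sqrt2\,(2+\ell)\Delta_n .
\]
Summing over $k$ and the two choices of $D$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

\subsection{Preliminaries}

The upper bounds are in Theorem~\ref{thm:main}. For the lower bounds, let the
$Q_i^{(0)}$ be independent and uniform, and write $\HC^{(0)}$ and $\HC^{(1)}$ for the
statistics computed from $Q^{(0)}$ and $Q^{(1)}$. Set
\[
N(s)=\#\{i:Q_i^{(0)}\le s\},\qquad Z(s)=\frac{N(s)-ns}{\sqrt{ns(1-s)}} .
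\]
We use the fact that $\sup_{0<s<1}|Z(s)|=O_p(\sqrt{\log\log n})$ \citep{Ei79,Ja79}.
Fix $q\in(0,1)$, and put $z_n=(\log n)^{1/4}$ and $s_n=n^{(1-q)/2}$.

\begin{lemma}\label{lem:argmax}
There are events $\Omega_n$, determined by $Q^{(0)}$ and with
$\Pr(\Omega_n)=n^{-o(1)}$, on which the following holds for large $n$. First,
$\HC^{(0)}\in[z_n,2z_n]$. Second, if $Q^{(1)}\le Q^{(0)}$ coordinatewise, and at least
$W$ indices have $Q_i^{(1)}\le n^{-q}$ and $Q_i^{(0)}>16n^{-q}$, where $W\le s_n$ is an
integer, then
\[
\HC^{(1)}\ge\HC^{(0)}+\frac W{4s_n}.
\]
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:argmax}}
Let $\Omega_n$ be the event that $\sup_sZ(s)$ lies in $[z_n,2z_n]$ and is attained at a
P-value $t^*\in[n^{-q},16n^{-q}]$. On $\Omega_n$, the rank of $t^*$ is
$i^*=O(n^{1-q})$, so $\HC^{(0)}=Z(t^*)$. Moreover $Q^{(1)}_{(i^*+W)}\le t^*$ and
$i^*+W\le\gamma_0n$. Hence $\HC^{(1)}\ge Z(t^*)+W/\sqrt{nt^*}$, as required.

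To bound $\Pr(\Omega_n)$ from below, let $t=4n^{-q}$. By the Berry--Esseen theorem,
$Z(t)\in[z_n,z_n+1]$ with probability $n^{-o(1)}$. Condition on any such value of
$N(t)$. The P-values below and above $t$ then form uniform samples on $(0,t)$ and
$(t,1)$. The conditional mean of $N(s)-ns$ equals $(N(t)-nt)s/t$ for $s\le t$, and
$(N(t)-nt)(1-s)/(1-t)$ for $s\ge t$. Apply the Eicker--Jaeschke bound to each
sample. With conditional probability tending to one, uniformly in the value of
$N(t)$,
\[
Z(s)\le z_n/4+(z_n+1)\sqrt{\min\{s/t,\,t/s\}}\qquad\text{for all } s\in(0,1).
\]
For large $n$ the right side is at most $2z_n$, and it is below $z_n$ outside
$[t/4,4t]$. Since $Z$ decreases between its jumps, $\Omega_n$ then occurs. \qed

\subsection{Proof of part (a)}

Put $Q_i^{(1)}=G_n^{-1}(Q_i^{(0)})\le Q_i^{(0)}$ for $i\in I$. This realizes the law of
the mixture alternative, with $\HC^{(1)}\ge\HC^{(0)}$. Let
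$M=\lfloor nG_n(n^{-q})/2\rfloor$. Since $\alpha(q,r)<q$, Chebyshev's inequality shows
that at least $M$ null P-values lie in $(16n^{-q},G_n(n^{-q})]$, except with
polynomially small probability. The intersection $\Omega_n'$ of this event with
$\Omega_n$ thus has probability $n^{-o(1)}$.

Given $Q^{(0)}$ in $\Omega_n'$, select $M$ such indices, and let $W$ count those in
$I$. Each index counted has $Q_i^{(1)}\le n^{-q}$. The variable $W$ is binomial with
mean $n^{1-\beta-\alpha(q,r)+o(1)}$, which is $o(s_n)$ because $\theta<0$. From
$\min\{W,s\}\ge W-W^2/s$ we get $\E\min\{W,\lfloor s_n\rfloor\}\sim\E W$.
Lemma~\ref{lem:argmax} now yields
\begin{align*}
(2z_n+1)\Adv_n&\ge\int_0^{2z_n+1}\Pr\left(\HC^{(0)}\le h<\HC^{(1)}\right)dh\\
&\ge\Pr(\Omega_n')\,\frac{\E\min\{W,\lfloor s_n\rfloor\}}{4s_n}
=n^{\frac{1+q}2-\alpha(q,r)-\beta+o(1)} .
\end{align*}
Since $q\in(0,1)$ is arbitrary and $\alpha$ is continuous,
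$\Adv_n\ge n^{\theta+o(1)}$. \qed

\subsection{Proof of part (b)}

Let $q$ be the maximizer. Put $\eta=n^{\theta/2}$, $M=\lceil9\eta s_n\rceil$ and
$I=\{1,\ldots,M\}$. The hypothesis gives $M\le\min\{10\eta s_n,n^{1-\beta}\}$ for large
$n$. By Markov's inequality, at least half of the indices in $I$ have
$Q_i^{(0)}>16n^{-q}$, except with probability $32n^{-q}$. Intersect this event with
$\Omega_n$, and cover $[z_n,2z_n]$ by $O(z_n/\eta)$ intervals of length $\eta$. We
obtain a number $h>0$ and a sub-event $\Omega_n''$ of the intersection such that
\[
\eta\,n^{-o(1)}\le\Pr(\Omega_n'')\le\eta,\qquad
h-\eta<\HC^{(0)}\le h\ \text{ on }\Omega_n'' .
\]
On $\Omega_n''$, set $Q_i^{(1)}=\min\{Q_i^{(0)},n^{-q}\}$ for $i\in I$. In all other
cases set $Q_i^{(1)}=Q_i^{(0)}$. Then $\HC^{(1)}\ge\HC^{(0)}$ always. On $\Omega_n''$,
Lemma~\ref{lem:argmax} gives $\HC^{(1)}\ge\HC^{(0)}+M/(8s_n)>h$. Hence
$\Adv_n\ge n^{\theta/2+o(1)}$.

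It remains to check \eqref{eq:tail}. At $q'\in(0,1]$, its left side is at most
$Mn^{-q'}+M\eta\,\one\{q'\le q\}$. Here
$M\eta\le10n^\theta s_n=10n^{1-\beta-\alpha(q,r)}$. Since $\alpha(q',r)\le q'$ and
$\alpha$ is non-decreasing in its first argument, the sum is at most
$11n^{1-\beta-\alpha(q',r)}$. \qed

\end{document}
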